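\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{ASSUMPTION}
\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}{LEMMA}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\begin{center}
\textbf{\Large Which Moment Models Admit a Calibrated\\[4pt] Working Likelihood?}

\vspace{.15in}
Claude. Autonomous unpublished manuscript
\end{center}

\hrule
\begin{center}\textbf{Abstract}\end{center}
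{\small Quasi-posterior quantiles are valid confidence limits when the criterion function satisfies a generalized information equality. Optimally weighted GMM satisfies it at every distribution in a moment model. This paper asks when an additive criterion, such as a misspecified log-likelihood or a loss, can do the same with the help of finitely many nuisance parameters. Under an irreducibility condition, there are locally exactly two cases. Either the moment functions span a finite-dimensional space, as in linear IV, or they have the form of scores for mixture weights. Among binary choice models, for example, only the linear probability model can be calibrated. Moment functions with jumps or kinks can never be calibrated. For logit, nuisance parameters with a nonsingular score covariance can only rescale the quasi-posterior. For instrumental quantile regression, no regular additive criterion is even consistent.}
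\vspace{.1in}
\hrule

\section{Introduction}

Posterior simulation is often carried out with a likelihood that is not believed to describe the data. Familiar examples are (1) the Gaussian likelihood for a mean, (2) the logit and probit likelihoods for binary choice, and (3) the asymmetric Laplace likelihood for quantile regression. In each case a moment condition defines the parameter, and the likelihood is a working device.

Chernozhukov and Hong (2003) show that the quantiles of such a quasi-posterior are valid confidence limits when a generalized information equality holds. They verify the equality for optimally weighted GMM and for generalized empirical likelihood. For M-estimation criteria they point out, after their Theorem 3, that it may require weights estimated in a preliminary step. Their alternative is a sandwich correction of the output.

There is a third possibility: add parameters to the criterion and let the sampler integrate them out. This works for the mean. A Gaussian likelihood with a fixed variance gives intervals of the wrong length. One with an unknown variance gives intervals of the right length, whether or not the data are Gaussian. Could a sufficiently elaborate parametric model do the same for a logit coefficient, or for a median?

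This paper determines the moment models for which it can. The criterion may be any sum over observations whose expectation is smooth, and it may contain any finite number of nuisance parameters. We call it \emph{calibrated} if the marginal quasi-posterior of the parameter of interest has the efficient GMM variance in the limit, throughout an open set of distributions in the model. For exactly identified models this just means that the intervals have their nominal coverage.

The main result is that an irreducible moment function $\psi(w,\theta)$ admits a calibrated criterion if and only if, locally in $\theta$,
\begin{equation}\label{two}
\psi(w,\theta)=M(\theta)f(w)
\qquad\text{or}\qquad
\psi(w,\theta)=\frac{M(\theta)h(w)}{1+\lambda(\theta)'h(w)} .
\end{equation}
Here $f$ is a vector of any finite length, and $h$ has the same length as $\psi$. In the first case a Gaussian likelihood for $f$ is calibrated. In the second the mixture likelihood $1+\lambda(\theta)'h$ is calibrated. These two constructions are elementary. The content of the result is that no other construction reaches any further model. In this respect it resembles the Darmois--Koopman--Pitman theorem on sufficient statistics of fixed dimension.

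The proof has two steps. First, among distributions with the same pseudo-true value, the quasi-posterior precision is a concave function of the distribution, while the efficient information is convex. If they agree, the optimal GMM weights must be a function of the pseudo-true value. Second, the scores of the nuisance parameters turn out to be integrals of $\psi$ with respect to $\theta$. Together these facts give an ordinary differential equation for $\theta\mapsto\psi(w,\theta)$ whose coefficients do not depend on $w$. If the optimal weights vary with the nuisance parameters, the equation reduces to a linear system. If they do not, it is a Bernoulli equation. The solutions are the two forms in (\ref{two}).

Section 2 gives examples and definitions and reviews the literature. Section 3 states the assumptions and the general results. Section 4 applies them to the examples, and Section 5 concludes. Proofs are in the appendix.

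\textbf{Notation.} For a signed measure $Q$ we write $Qf=\int f\,dQ$. We abbreviate $\psi(\cdot,\theta)$ to $\psi_\theta$ or $\psi$, and $\partial/\partial\theta_j$ to $\partial_j$. ``Smooth'' means $C^\infty$, and $A>0$ means that $A$ is positive definite. The subscripts in $[\,\cdot\,]_\theta$ and $[\,\cdot\,]_{\theta\theta}$ select the block that belongs to $\theta$.

\section{Calibrated Criteria: Definition and Motivation}

\subsection{Motivation}

The data $W_1,\dots,W_n$ are iid with law $P$. The parameter $\theta\in\R^d$ solves $P\psi_\theta=0$, where $\psi$ has $r\ge d$ components.

\medskip
\textbf{Example 1: \textit{Linear and Nonlinear IV.}} Let $\psi=Z(Y-g(X,\theta))$. This includes the mean, least squares, linear IV, and Poisson quasi-maximum likelihood. A calibrated criterion would deliver heteroscedasticity-robust intervals directly from the posterior draws.

\medskip
\textbf{Example 2: \textit{Binary Choice.}} Let $\psi$ be the gradient of
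\begin{equation}\label{bin}
\rho_\theta=Y\log F(X'\theta)+(1-Y)\log\{1-F(X'\theta)\}
\end{equation}
for a link function $F$. The parameter is the quasi-maximum likelihood coefficient, which is defined even if $P(Y=1|X)$ differs from $F(X'\theta)$.

\medskip
\textbf{Example 3: \textit{Ordinary and Instrumental Quantile Regression.}} Let $\psi=Z(\tau-1(Y\le X'\theta))$. When $Z=X$ the check loss is a consistent criterion, and one may try to repair its quasi-posterior by adding scale and shape parameters. When $X$ is endogenous, as in Chernozhukov and Hansen (2005), it is not clear that any working likelihood is consistent.

\subsection{Formal Definitions}

Fix a probability measure $\mu$ and a linear space $\cB$ of bounded measurable functions. Let $\cV$ be the space of signed measures $b\,d\mu$ with $b\in\cB$. Let $\cP$ consist of the probability measures in $\cV$ whose density is bounded away from zero. For $Q\in\cV$ put
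\[
G(Q,\theta)=-\frac{\partial\, Q\psi_\theta}{\partial\theta'},\qquad
\Omega(Q,\theta)=Q\psi_\theta\psi_\theta' .
\]
The moment model is
\[
\cM=\{(P,\theta)\in\cP\times\Theta:\ P\psi_\theta=0,\ \operatorname{rank}G(P,\theta)=d\}.
\]
On $\cM$ the optimal weights are $A=\Omega^{-1}G$ and the efficient information is $\cI=G'\Omega^{-1}G$.

A \emph{slice} is a finite-dimensional subspace $\cV_0$ of $\cV$. A set $\cU\subset\cM$ is \emph{open} if its intersection with $\cM\cap(\cV_0\times\Theta)$ is relatively open for every slice. Every set that is open for some norm on $\cV$, such as total variation, is open in this sense.

An \emph{additive criterion} is
\[
L_n(\gamma)=\sum_{i=1}^n m_\gamma(W_i),\qquad \gamma=(\theta,\eta)\in\Gamma\subset\Theta\times\R^q,\quad 0\le q<\infty ,
\]
where $m$ depends neither on $n$ nor on preliminary estimates. Its quasi-posterior is proportional to $e^{L_n(\gamma)}\pi(\gamma)$. We write $s_\gamma$ for the score and $J(Q,\gamma)=-\nabla^2_\gamma\, Qm_\gamma$.

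\begin{definition}\label{def:cal}
The criterion is \textbf{consistent} on an open set $\cU\subset\cM$ if there is a map $\gamma(P,\theta)=(\theta,\eta(P,\theta))\in\Gamma$ on $\cU$, continuous on each slice, at which $Ps_\gamma=0$ and $J=J(P,\gamma)>0$. It is \textbf{calibrated} on $\cU$ if in addition
\[
S:=\big([J^{-1}]_{\theta\theta}\big)^{-1}=\cI\quad\text{throughout }\cU .
\]
\end{definition}

The continuity requirement holds when $\gamma(P,\theta)$ is the unique maximizer of $Pm_\gamma$ over a compact set. To interpret the definition, let $V$ be the variance of $[J^{-1}s_\gamma]_\theta$ under $P$. Under the conditions of Theorems 1 and 2 of Chernozhukov and Hong (2003), the quasi-posterior mean $\hat\theta$ is asymptotically $N(\theta,V/n)$, and the marginal quasi-posterior is asymptotically $N(\hat\theta,S^{-1}/n)$. The equal-tailed interval of level $1-\alpha$ for $e'\theta$ then has the \emph{limit coverage}
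\begin{equation}\label{cov}
2\Phi\Big(z_{1-\alpha/2}\sqrt{e'S^{-1}e\,/\,e'Ve}\Big)-1 .
\end{equation}
All results below are statements about the population matrices $S$, $V$ and $\cI$.

\begin{definition}\label{def:types}
Let $U\subset\Theta$ be open. The moment function has \textbf{finite rank} on $U$ if the components of $\psi_\theta$, $\theta\in U$, span a finite-dimensional subspace of $L^2(\mu)$. The dimension of this subspace is its rank. It is of \textbf{mixture type} on $U$ if, for each $\theta\in U$,
\[
\psi_\theta=\frac{M(\theta)h}{1+\lambda(\theta)'h}\quad\text{and}\quad 1+\lambda(\theta)'h>0\qquad\mu\text{-a.s.},
\]
where $h$ is an $\R^r$-valued function of $w$, $\lambda(\theta)\in\R^r$ is smooth, and $M(\theta)$ is smooth and invertible.
\end{definition}

\subsection{Related Literature}

The mismatch between posterior and sampling variances under misspecification is well known; see Chernozhukov and Hong (2003), Kleijn and van der Vaart (2012) and M\"uller (2013). Existing remedies go outside the class of procedures studied here. Some estimate a learning rate (Lyddon, Holmes and Walker, 2019; Syring and Martin, 2019; Tanaka, 2026). Some build a sandwich matrix into the analysis (Hoff and Wakefield, 2013; M\"uller, 2013; Yang, Wang and He, 2016; Li and Rice, 2022). Others use a non-additive criterion (Schennach, 2005; Chib, Shin and Simoni, 2018) or a nonparametric prior (Chamberlain and Imbens, 2003). Our results say when some such departure is necessary.

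The closest characterizations concern consistency and efficiency. Gourieroux, Monfort and Trognon (1984) find the likelihoods that are consistent for conditional means and variances, and Komunjer (2005) does so for quantiles. Dimitriadis, Fissler and Ziegel (2022) show that M-estimators of vector functionals can fail to attain the efficiency bound. These papers fix the list of parameters in the criterion. Here the list is arbitrary, and the question is about coverage.

Arbitrary auxiliary parameters appear in work on elicitation complexity (Frongillo and Kash, 2021). Dearborn and Frongillo (2020) show that no finite number of them suffices for the mode, by studying level sets defined by finitely many moment conditions. That kind of argument cannot give Theorem \ref{thm:main}, because for smooth $\psi$ the triple $(\theta,G,\Omega)$ is itself defined by finitely many moment conditions. The obstruction here is that these conditions must come from maximizing a single criterion.

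Two ideas are borrowed. The representation of a score as a matrix multiple of the moment function is Osband's (1985) principle. The use of the symmetry of second derivatives to restrict that matrix is developed by Fissler and Ziegel (2016). Lemma \ref{lem:struct} extends both to criteria with unspecified nuisance parameters. The constructions in the sufficiency half of Theorem \ref{thm:main} rest on familiar facts, among them the identity $\nabla^2\log p+\nabla\log p\,\nabla\log p'=\nabla^2p/p$ used by Chesher (1984). We know of no earlier version of the necessity half.

\section{Classification Results}

\subsection{Assumptions}

\begin{assumption}[\textbf{\textit{Distributions}}]\label{a:dist}
The space $\cB$ contains the constants. If $f\in L^1(\mu)$ and $Qf=0$ for all $Q\in\cV$, then $f=0$ a.s.
\end{assumption}

\begin{assumption}[\textbf{\textit{Moment Function}}]\label{a:mom}
The set $\Theta\subset\R^d$ is open, and $\theta\mapsto\psi_\theta$ is continuous in $L^2(\mu)$. The $r$ components of each $\psi_\theta$ are linearly independent. For each $Q\in\cV$, the maps $\theta\mapsto Q\psi_\theta$ and $\theta\mapsto Q\psi_\theta\psi_\theta'$ are smooth.
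\end{assumption}

\begin{assumption}[\textbf{\textit{Criterion}}]\label{a:crit}
The set $\Gamma$ is open and $m_\gamma\in L^1(\mu)$. For each $Q\in\cV$, the map $\gamma\mapsto Qm_\gamma$ is smooth with gradient $Qs_\gamma$, where the components of $s_\gamma$ are in $L^1(\mu)$.
\end{assumption}

\begin{assumption}[\textbf{\textit{Irreducibility}}]\label{a:irr}
For each $(P,\theta)\in\cM$, the linear space
\[
\cL_\theta=\{\Omega(Q,\theta):\ Q\in\cV,\ Q\psi_\theta=0\}
\]
is spanned by matrices of rank one, and there is no invertible $T$ for which the matrices $THT'$, $H\in\cL_\theta$, are all block diagonal with the same two nonempty blocks.
\end{assumption}

Assumptions \ref{a:dist}--\ref{a:crit} are in force from now on. In particular, ``criterion'' always means an additive criterion that satisfies Assumption \ref{a:crit}. Assumption \ref{a:irr} is used only where it is mentioned.

\subsection{Discussion of Assumptions}

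For Euclidean data, Assumption \ref{a:dist} holds if $\cB$ consists of the constants plus the smooth functions of compact support. Assumptions \ref{a:mom} and \ref{a:crit} ask only for smooth expectations, so they allow indicator functions and check losses. Accordingly, derivatives are understood weakly: $\partial_j\psi_\theta$ is the linear functional $Q\mapsto\partial_jQ\psi_\theta$ on $\cV$, and it need not be a function of $w$.

The first lemma connects calibration with coverage.

\begin{lemma}\label{lem:if}
If the criterion is consistent on $\cU$, then at each point of $\cU$ we have $[J^{-1}s_\gamma]_\theta=B\psi_\theta$ for a matrix $B$ with $BG=I_d$. Hence $V\ge\cI^{-1}$, with equality if $r=d$.
\end{lemma}

By (\ref{cov}), when $r=d$ a consistent criterion is calibrated exactly when the intervals for all $e'\theta$ have nominal limit coverage. When $r>d$, calibration is necessary for nominal coverage together with efficiency.

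Assumption \ref{a:irr} excludes systems that split into unrelated problems. It is easy to check.

\begin{lemma}\label{lem:irr}
Assumption \ref{a:irr} holds in each of the following cases.
\begin{itemize}
\item[\textbf{i.}] $r=1$.
\item[\textbf{ii.}] For each $\theta$, the functions $\psi_i$ and $\psi_i\psi_j$, $i\le j$, are linearly independent.
\item[\textbf{iii.}] $\psi_\theta=Z\varepsilon_\theta$, where under $\mu$ the conditional support of the scalar $\varepsilon_\theta$ given $Z$ a.s.\ contains two distinct nonzero points, and the support of $Z$ is not contained in the union of two complementary proper subspaces of $\R^r$.
\end{itemize}
\end{lemma}

Case \textbf{iii} allows dummy variables and polynomial terms among the instruments.

\subsection{Models That Can Be Calibrated}

\begin{theorem}[\textbf{\textit{Classification}}]\label{thm:main}\leavevmode
\begin{itemize}
\item[\textbf{i.}] Suppose Assumption \ref{a:irr} holds and a criterion with $q$ nuisance parameters is calibrated on a nonempty open set $\cU$. Then there are $(P_1,\theta_1)\in\cU$ and a neighborhood of $\theta_1$ on which $\psi$ either has finite rank, at most $r+(r+1)q$, or is of mixture type.
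\item[\textbf{ii.}] Conversely, suppose $(P_1,\theta_1)\in\cM$ and $\psi$ has finite rank or is of mixture type near $\theta_1$. Then some criterion is calibrated on an open set containing $(P_1,\theta_1)$. On that set $V=S^{-1}=\cI^{-1}$, and $\gamma(P,\theta)$ maximizes $Pm_\gamma$ over $\Gamma$.
\end{itemize}
\end{theorem}

Part \textbf{i} applies to every nonempty open subset of $\cU$, so its conclusion holds on a dense open subset of $\cU$. The neighborhoods $\cU$ may be arbitrarily small. Thus, outside the two classes, exact calibration fails even near a distribution at which the working likelihood is correct. The bound on the rank also gives a lower bound on the number of nuisance parameters needed when $\psi$ is nowhere of mixture type.

Some irreducibility condition is needed. Let $E$ be an event, let $Y$ be continuously distributed on $E$, and let $h$ be bounded, zero on $E$, and continuously distributed with both signs off $E$. Take
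\[
\psi_\theta=\big((Y-\theta_1)1_E,\ h/(1+\theta_2h)\big)'.
\]
The sum of the Gaussian criterion on $E$ and $\log(1+\theta_2h)$ is calibrated, because $J$, $G$ and $\Omega$ are block diagonal. Each component of $\psi$ belongs to one of the two classes, but $\psi$ belongs to neither.

The next necessary condition holds without irreducibility.

\begin{theorem}[\textbf{\textit{No Jumps or Kinks}}]\label{thm:smooth}
Suppose a criterion is calibrated on a nonempty open set $\cU$. Then there are $(P_1,\theta_1)\in\cU$ and a ball around $\theta_1$ with the following property. For every line segment $\theta(t)$, $0\le t\le1$, in the ball, the process $t\mapsto\psi_{\theta(t)}$ has a version whose paths are $\mu$-a.s.\ smooth.
\end{theorem}

This rules out quantiles, expectiles and Huber's location estimator whenever $\mu$ has a positive smooth density on the line.

\subsection{What Nuisance Parameters Can Still Do}

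When calibration is impossible, one might hope that nuisance parameters at least reduce the error. For many M-estimation problems they cannot change the shape of the quasi-posterior at all.

\begin{theorem}[\textbf{\textit{Only a Learning Rate}}]\label{thm:rate}
Let $r=d$ and $\psi_\theta=\nabla_\theta\rho_\theta$. Let a criterion be consistent on $\cU$. Suppose that at some $(P,\theta)\in\cU$
\begin{itemize}
\item[\textbf{i.}] the components of $s_\gamma$ are linearly independent, and
\item[\textbf{ii.}] the partial derivatives $\partial^\alpha\rho_\theta$, $|\alpha|\ge1$, are linearly independent.
\end{itemize}
Then $S=\omega G$ at that point, for a scalar $\omega$.
\end{theorem}

For square-integrable scores, condition \textbf{i} says that the score covariance is nonsingular, as in Assumption 4.iii of Chernozhukov and Hong (2003). The limit quasi-posterior of $\theta$ is then that of the tempered criterion $\omega\sum_i\rho_\theta(W_i)$. If $G>0$, the largest and smallest values of $e'S^{-1}e/e'Ve$ in (\ref{cov}) have the same ratio as the extreme eigenvalues of $G^{-1}\Omega$, whichever criterion is used.

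\section{Applications to Selected Problems}

\subsection{Smooth Regression Models}

\paragraph{Example 1 Continued.} Let $Z$ be bounded, with a support as in Lemma \ref{lem:irr}.iii that spans $\R^r$. Let $g$ and its $\theta$-derivatives of each order be bounded, locally uniformly in $\theta$. Let $Y\in L^2(\mu)$ have at least three support points given $(X,Z)$.

\begin{proposition}[\textbf{\textit{Nonlinear IV}}]\label{p:iv}
A criterion that is calibrated on some nonempty open set exists if and only if, for some $(P_1,\theta_1)\in\cM$, the components of $Zg(X,\theta)$ span a finite-dimensional space as $\theta$ ranges over a neighborhood of $\theta_1$.
\end{proposition}

Linear IV can therefore be calibrated. One uses a Gaussian likelihood, with unrestricted covariance matrix, for the products in $ZY$ and $ZX'$. Poisson quasi-maximum likelihood with an intercept and continuously distributed regressors cannot be calibrated, since distinct exponentials are linearly independent.

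\paragraph{Example 2 Continued.} Let $X=(1,\tilde X')'$ be bounded, with $d\ge2$, and let the support of $\tilde X$ have nonempty interior. Let both values of $Y$ have positive probability given $X$. Let $F$ be real analytic, with $0<F<1$ and $F'>0$, on an open interval that contains $x'\theta$ for all $\theta\in\Theta$ and all $x$ in the support of $X$.

\begin{proposition}[\textbf{\textit{Binary Choice}}]\label{p:bin}
If $F$ is affine, the log-likelihood (\ref{bin}) is calibrated on all of $\cM$. For any other link, no criterion is calibrated on any nonempty open set. For the logit link, condition \textbf{ii} of Theorem \ref{thm:rate} holds whenever some slope coefficient is nonzero.
\end{proposition}

\subsection{Quantile Models}

\paragraph{Example 3 Continued.} Let $(X,Z)$ be bounded, with $X_1=1$ and $\mu ZZ'>0$. Under $\mu$, let $Y$ have a positive conditional density $p(y|x,z)$ that is bounded and smooth in $y$, with each derivative bounded. Let $\cB$ consist of the constants plus the smooth functions of compact support. Assumptions \ref{a:dist} and \ref{a:mom} then hold.

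\begin{proposition}[\textbf{\textit{Quantile Regression}}]\label{p:qr}\leavevmode
\begin{itemize}
\item[\textbf{i.}] No criterion is calibrated on any nonempty open set.
\item[\textbf{ii.}] Let $Z=X$, let a criterion be consistent on $\cU$, and let $(P_0,\theta_0)\in\cU$ have pseudo-true value $\gamma_0$. Suppose that whenever $(P_k,\theta_0)\in\cM$, $P_k\le2P_0$ and $P_k\to P_0$ in total variation, the points $(P_k,\theta_0)$ are eventually in $\cU$ and $\gamma(P_k,\theta_0)\to\gamma_0$. Suppose also that $s_\gamma$ is continuous in $L^2(\mu)$ at $\gamma_0$ and $P_0s_{\gamma_0}s_{\gamma_0}'>0$. Then along some such sequence the limit coverage (\ref{cov}) tends to zero for every $e\ne0$.
\end{itemize}
\end{proposition}

If $X$ has finite support and $Z$ is the vector of its cell indicators, part \textbf{i} covers the conditional quantile model. In that case the density weights that give efficiency and the information equality in Section 4.3 of Chernozhukov and Hong (2003) are just finitely many numbers. Even so, they cannot be replaced by parameters of the criterion.

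\begin{proposition}[\textbf{\textit{Instrumental Quantile Regression}}]\label{p:ivqr}
If a criterion is consistent on a nonempty open set, then there is an $r\times d$ matrix $C$ of rank $d$, with first column $C_1$, such that $C'Z=(C_1'Z)X$ a.s. In particular, if the conditional law of $X$ given $Z$ is a.s.\ nondegenerate, no criterion is consistent on any nonempty open set.
\end{proposition}

The identity says that $X$ is a function of $Z$ on the event $C_1'Z\ne0$. So a consistent working likelihood requires a subpopulation without endogeneity. Linear IV has limited information maximum likelihood, but its quantile counterpart has no regular analogue, however many parameters are used to model the first stage.

\section{Conclusion}

An unknown variance repairs the Gaussian posterior for a mean. Among irreducible moment models, nuisance parameters can achieve this only for moment functions of finite rank, and for those of mixture type, which need no repair. Elsewhere one needs estimated weights, a correction of the output, a nuisance dimension that grows, or a non-additive criterion such as GMM. Generalized empirical likelihood is not covered by the impossibility results because it minimizes over its multiplier, whereas integration acts like maximization.

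The classification concerns finitely many unconditional moments and joint calibration of all coordinates of $\theta$. It does not describe criteria that are calibrated for one coordinate of a vector parameter, or that have correct coverage but are inefficient in an overidentified model.

\appendix
\section{Appendix of Proofs}

We use the following facts of linear algebra without further comment. A linear functional on $\cV$ that vanishes wherever $\ell_1,\dots,\ell_k$ vanish is a linear combination of them. If the $\ell_i$ are linearly independent, then $Q\mapsto(\ell_i(Q))_{i\le k}$ maps some slice onto $\R^k$. In that case, if all the functionals depend smoothly on a parameter, so do the coefficients, by Cramer's rule. By Assumption \ref{a:dist}, a linear relation among elements of $L^1(\mu)$ holds a.s.\ if and only if it holds among the corresponding functionals.

The quantities $G$, $\Omega$, $J$, $S$ and $\cI$ are homogeneous of degree one in $P$. When deriving necessary conditions we therefore drop the restriction that $P$ has mass one, and set $\gamma(cP,\theta)=\gamma(P,\theta)$ for $c>0$. Then $\cP$ meets every slice in an open set.

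\subsection{Proof of Lemma \ref{lem:if}}

Fix $(P,\theta)\in\cU$ and a slice $\cV_0\ni P$ on which $Q\mapsto Q\psi_\theta$ is onto $\R^r$. Near $(P,\theta)$, the set $\cM_0=\cM\cap(\cV_0\times\Theta)$ is a smooth manifold with tangent space
\[
\{(Q,e)\in\cV_0\times\R^d:\ Q\psi_\theta=Ge\},
\]
and $\theta$ is a submersion on it. By continuity and the implicit function theorem, $\gamma$ is the locally unique solution of $Ps_\gamma=0$. It is therefore smooth on $\cM_0$, with derivative $J^{-1}Qs_\gamma$ in the direction $(Q,e)$. Every $Q\in\cV$ lies in such a slice, and the first block of $\gamma$ is $\theta$. Hence
\begin{equation}\label{if}
[J^{-1}Qs_\gamma]_\theta=e\quad\text{whenever } Q\in\cV\text{ and } Q\psi_\theta=Ge .
\end{equation}
Taking $e=0$ gives $[J^{-1}s_\gamma]_\theta=B\psi_\theta$, and general $e$ gives $BG=I_d$. With $B_0=\cI^{-1}G'\Omega^{-1}$,
\[
V=B\Omega B'=\cI^{-1}+(B-B_0)\Omega(B-B_0)'.
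\]
If $r=d$, then $B=B_0=G^{-1}$. \done

\subsection{Proof of Lemma \ref{lem:irr}}

In cases \textbf{i} and \textbf{ii}, $\cL_\theta$ is the space of all symmetric matrices. In case \textbf{iii}, $\cL_\theta$ is contained in the span of the matrices $zz'$ with $z$ in the support of $Z$. Suppose a symmetric $H$ is orthogonal to $\cL_\theta$. Then $\varepsilon_\theta^2Z'HZ=\varepsilon_\theta\, b'Z$ a.s.\ for some vector $b$. The two nonzero support points force $Z'HZ=0$ a.s., and hence $z'Hz=0$ on the support. So $\cL_\theta$ equals that span. If all the $zz'$ were block diagonal in some basis, each $z$ would lie in one of two complementary proper subspaces. \done

\subsection{Three Auxiliary Lemmas}

\textbf{Local coordinates.} Let the criterion be consistent on $\cU$. For $(P,\theta)\in\cU$ consider the dimension of
\[
\{Qs_{\gamma(P,\theta)}:\ Q\in\cV,\ Q\psi_\theta=0\}.
\]
By (\ref{if}) it is at most $q$. Let $p$ be its maximum over $\cU$, attained at $(P_0,\theta_0)$. Take any slice $\cV_0\ni P_0$ on which $Q\mapsto Q\psi_{\theta_0}$ is onto and within which the dimension $p$ is attained. Define $\cM_0$ as above, and put
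\[
\cE_\theta=\{Q\in\cV_0:\ Q\psi_\theta=0\}.
\]

The map $\gamma$ on $\cM_0$ has rank $d+p$ at $(P_0,\theta_0)$. Nearby its rank is at least $d+p$ by semicontinuity, and at most $d+p$ by maximality. Choose a subvector $\nu$ of $\eta$, of length $p$, such that $(\theta,\nu)$ has rank $d+p$. Complete it to a chart $(\theta,\nu,\xi)$ of $\cM_0\cap\cU$ whose range is a product of balls centered at $(\theta_0,\nu_0,\xi_0)$. In this chart $\gamma$ depends only on $(\theta,\nu)$. For fixed $\theta$, the measures $P(\theta,\nu,\xi)$ fill an open subset of $\cE_\theta$.

Put $\bar m=m_{\gamma(\theta,\nu)}$. Its gradients $v=\nabla_\theta\bar m$ and $u=\nabla_\nu\bar m$ are linear combinations of the components of $s_\gamma$, so they are in $L^1(\mu)$. If $p=0$, terms that involve $\nu$ or $u$ are absent.

\begin{lemma}\label{lem:struct}
In these coordinates the following hold.
\begin{itemize}
\item[\textbf{i.}] The map $Q\mapsto Qu$ sends $\cE_\theta$ onto $\R^p$, so the components of $(\psi,u)$ are linearly independent. If $Q\in\cV$ and $Q\psi=0$, $Qu=0$, then $Qs_\gamma=0$.
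\item[\textbf{ii.}] There are smooth vector fields $\cD_j=\partial_j+\sum_kR_{kj}(\theta,\nu)\,\partial/\partial\nu_k$, $j\le d$, and a smooth $r\times d$ matrix $C(\theta,\nu)$ of rank $d$, with columns $C_j$, such that
\begin{align}
\cD_j\bar m&=C_j'\psi,\label{osb}\\
\cD_ju_k&\in\spn(\psi,u),\label{transport}\\
C_j'\partial_i\psi-C_i'\partial_j\psi&\in\spn(\psi,u).\label{curl}
\end{align}
The coefficients in (\ref{transport}) and (\ref{curl}) are smooth in $(\theta,\nu)$. If $p=q$, then $S=C'G$ at $(P_0,\theta_0)$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof.} Evaluate $J$ and $G$ at $P(\theta,\nu,\xi_0)$. Let $K=\partial\gamma/\partial(\theta,\nu)'$ and $\bar J=K'JK>0$.

Suppose $Q\in\cV$ and $Q\psi=Ge$. Pick $Q_1\in\cV_0$ with $Q_1\psi=Ge$. By maximality of $p$, there is $Q_2\in\cE_\theta$ with $(Q-Q_1)s_\gamma=Q_2s_\gamma$. So $J^{-1}Qs_\gamma$ is the derivative of $\gamma$ along the tangent vector $(Q_1+Q_2,e)$ of $\cM_0$. Thus, for some $\delta\in\R^p$,
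\[
J^{-1}Qs_\gamma=K\binom{e}{\delta},\qquad\text{and hence}\qquad
\binom{Qv}{Qu}=\bar J\binom{e}{\delta}.
\]
For $e=0$ this gives $Qu=\bar J_{\nu\nu}\delta$. As $Q$ ranges over $\cE_\theta$, $\delta$ takes every value. If $Qu=0$, then $\delta=0$ and $Qs_\gamma=0$. This proves \textbf{i}.

Let $R=-\bar J_{\nu\nu}^{-1}\bar J_{\nu\theta}$. Then $Q(v+R'u)=\bar Se$, where $\bar S=\bar J_{\theta\theta}-\bar J_{\theta\nu}\bar J_{\nu\nu}^{-1}\bar J_{\nu\theta}>0$. Taking $e=0$ shows that $v+R'u=C'\psi$ with $C$ smooth, which is (\ref{osb}). General $e$ gives $C'G=\bar S$, so $C$ has rank $d$. If $p=q$, then $\nu=\eta$ and $\bar S=S$.

Differentiate (\ref{osb}) with respect to $\nu_k$. Since $\psi$ does not depend on $\nu$,
\[
\cD_ju_k=\Big(\frac{\partial C_j}{\partial\nu_k}\Big)'\psi-\sum_l\frac{\partial R_{lj}}{\partial\nu_k}\,u_l ,
\]
which is (\ref{transport}). Finally, the commutator $\cD_i\cD_j-\cD_j\cD_i$ is a combination of the $\partial/\partial\nu_k$. Applying it to $\bar m$ gives $\cD_i(C_j'\psi)-\cD_j(C_i'\psi)\in\spn(u)$, and (\ref{curl}) follows. \done

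\medskip
Given a line segment $\theta(t)$, $0\le t\le1$, a \emph{lift} is a solution of $\dot\nu=R(\theta,\nu)\dot\theta$. A lift with a prescribed starting value exists for all segments in a small enough ball. Along it, $d/dt=\sum_j\dot\theta_j\cD_j$. So (\ref{transport}) gives, with smooth matrices $B_1$ and $B_2$,
\begin{equation}\label{udot}
\dot u=B_1(t)\psi+B_2(t)u .
\end{equation}

\begin{lemma}\label{lem:ric}
Suppose the criterion is calibrated on $\cU$. Then in the same coordinates:
\begin{itemize}
\item[\textbf{i.}] The matrix $A=\Omega^{-1}G$ depends only on $(\theta,\nu)$.
\item[\textbf{ii.}] With $a_j$ the columns of $A$, there are smooth matrices $D_j(\theta,\nu)$ and $E_j(\theta,\nu)$ such that
\begin{equation}\label{ric}
\partial_j\psi+(a_j'\psi)\psi=D_j\psi+E_ju .
\end{equation}
\item[\textbf{iii.}] Along any lift, $(\psi,u)$ has a version whose paths are a.s.\ smooth and satisfy, in the ordinary sense, (\ref{udot}) and
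\begin{equation}\label{psidot}
\dot\psi=-(a'\psi)\psi+D\psi+Eu,\qquad (a,D,E)=\textstyle\sum_j\dot\theta_j(a_j,D_j,E_j).
\end{equation}
\end{itemize}
\end{lemma}

\noindent\textbf{Proof.} Fix a point $(P,\theta)$ of the chart, with pseudo-true value $\gamma$. Let $Q\in\cV$ satisfy $Q\psi_\theta=0$ and $Qs_\gamma=0$. For small $|\epsilon|$, the pair $(P+\epsilon Q,\theta)$ is in $\cU$. Its pseudo-true value is still $\gamma$, by local uniqueness. For $e\in\R^d$,
\[
e'S_\epsilon e=\min_{\delta\in\R^q}\ \binom{e}{\delta}'\big\{J(P,\gamma)+\epsilon J(Q,\gamma)\big\}\binom{e}{\delta}
\]
is a minimum of affine functions of $\epsilon$, so it is concave.

Now put $b=Ae$ and $\zeta=\{G(Q,\theta)-\Omega(Q,\theta)A\}e$, where $A$ is evaluated at $P$. Then $G_\epsilon e-\Omega_\epsilon b=\epsilon\zeta$, and completing the square gives
\[
e'\cI_\epsilon e=2b'G_\epsilon e-b'\Omega_\epsilon b+\epsilon^2\,\zeta'\Omega_\epsilon^{-1}\zeta .
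\]
The first two terms are affine in $\epsilon$, so the second derivative at zero is $2\zeta'\Omega^{-1}\zeta$. Since $S_\epsilon=\cI_\epsilon$, we must have $\zeta=0$. We have shown that
\begin{equation}\label{weights}
G(Q,\theta)=\Omega(Q,\theta)A\quad\text{whenever } Q\psi_\theta=0\text{ and } Qs_\gamma=0 .
\end{equation}
The measure $Q=\partial P/\partial\xi_k$ satisfies both conditions, and $\partial A/\partial\xi_k=\Omega^{-1}\{G(Q,\theta)-\Omega(Q,\theta)A\}$. This proves \textbf{i}. By (\ref{weights}) and Lemma \ref{lem:struct}.i, the left side of (\ref{ric}) vanishes on every $Q$ that annihilates $(\psi,u)$. This proves \textbf{ii}.

For \textbf{iii}, equations (\ref{udot}) and (\ref{psidot}) hold weakly along the lift. Let $N(t)$ solve $\dot N=B_2N$ with $N(0)=I$. Solving (\ref{udot}) for each $Q$ and using Assumption \ref{a:dist} gives
\[
u(t)=N(t)\Big\{u(0)+\int_0^tN(s)^{-1}B_1(s)\psi(s)\,ds\Big\}\quad\text{in }L^1(\mu).
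\]
So $u$ is continuous in $L^1(\mu)$. By Assumption \ref{a:mom}, so are $\psi$ and $\psi\psi'$.

Write $y=(\psi,u)$ and let $H(t,y)$ denote the right side of the system. It is smooth in $t$ and polynomial in $y$. By Assumption \ref{a:dist} again, $y(t)=y(0)+\int_0^tH(s,y(s))\,ds$ in $L^1(\mu)$. Take a jointly measurable version $\tilde H(s,w)$ of the integrand and define
\[
\tilde y(t,w)=y(0)(w)+\int_0^t\tilde H(s,w)\,ds .
\]
For each $t$, $\tilde y(t,\cdot)=y(t)$ a.s. By Fubini's theorem, for almost every $w$ we have $\tilde H(s,w)=H(s,\tilde y(s,w))$ for almost every $s$. For such $w$, the path $\tilde y(\cdot,w)$ is a continuous solution of the integral equation, and is therefore smooth. \done

\medskip
The last lemma says that if one linear combination of the optimal weights is constant, then all of them are.

\begin{lemma}\label{lem:alg}
Let $\cE$ be a finite-dimensional vector space. Let $g:\cE\to\R^r$ be linear, and let $\Omega$ be a linear map from $\cE$ to the symmetric $r\times r$ matrices. Suppose $\Omega(\cE)$ has the two properties in Assumption \ref{a:irr}. Suppose that on a nonempty open subset of $\cE$, $\Omega(P)>0$ and $c'\Omega(P)^{-1}g(P)$ is constant, for some fixed $c\ne0$. Then there is $a\in\R^r$ with $g(Q)=\Omega(Q)a$ for all $Q\in\cE$.
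\end{lemma}

\noindent\textbf{Proof.} The function $c'\Omega(P)^{-1}g(P)$ is rational, so it is constant wherever $\Omega(P)$ is invertible. Choose a finite set $\cZ$ of nonzero vectors such that the matrices $zz'$, $z\in\cZ$, span $\Omega(\cE)$. Since $\Omega(\cE)$ contains an invertible matrix, $\cZ$ spans $\R^r$. For $z\in\cZ$, let $Q_z$ be any element with $\Omega(Q_z)=zz'$.

Let $\cZ_0$ be the set of $z\in\cZ$ for which the rational function $z'\Omega(P)^{-1}c$ vanishes identically, and let $\cZ_1=\cZ\setminus\cZ_0$. Then $\cZ_1$ is nonempty. For $z\in\cZ_0$ and $x\in\cZ_1$, differentiation in the direction $Q_x$ gives $(z'\Omega^{-1}x)(x'\Omega^{-1}c)\equiv0$, so $z'\Omega^{-1}x\equiv0$. The spans of $\cZ_0$ and $\cZ_1$ are thus orthogonal for a positive definite inner product, and hence complementary. Irreducibility forces $\cZ_0=\emptyset$.

We can therefore choose $P^*$ with $\Omega(P^*)>0$ and $z'\Omega(P^*)^{-1}c\ne0$ for all $z\in\cZ$. Replace $(\Omega,g,c,z)$ by $(T\Omega T',Tg,Tc,Tz)$ so that $\Omega(P^*)=I$. Subtract $\Omega(\cdot)g(P^*)$ from $g$, so that $g(P^*)=0$. It remains to show that $g=0$.

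The constant is now zero. Expanding at $P^*+\epsilon Q$ in powers of $\epsilon$ gives
\begin{equation}\label{kry}
c'\Omega(Q)^kg(Q)=0\qquad\text{for all }k\ge0,\ Q\in\cE .
\end{equation}
Taking $Q=Q_z$ and $k=1$ gives $z'g(Q_z)=0$, because $c'z\neq0$. Next let $x\in\cZ$ be linearly independent of $z$, and put $H=\alpha xx'+\beta zz'$. In the basis $(x,z)$, the vectors $Hc$ and $H^2c$ have determinant
\[
\alpha\beta\,\{\alpha(x'c)(b'x)+\beta(z'c)(b'z)\},\qquad b=(x'c)z-(z'c)x .
\]
The vector $b$ is a nonzero element of $\spn(x,z)$, so $b'x$ and $b'z$ are not both zero. The determinant is therefore nonzero for a dense set of $(\alpha,\beta)$. For those values, (\ref{kry}) with $k=1,2$ shows that $\alpha g(Q_x)+\beta g(Q_z)$ is orthogonal to $x$. By continuity, $x'g(Q_z)=0$.

Thus $g(Q_z)$ is orthogonal to all of $\cZ$, and so is zero. This holds for every choice of $Q_z$, and these choices span $\cE$. \done

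\subsection{Proof of Theorem \ref{thm:main}}

\noindent\textbf{Part 1: Two cases.} The dimension of the span of the functions $\psi_i$ and $\psi_i\psi_j$ is bounded and lower semicontinuous in $\theta$. Replace $\cU$ by the nonempty open subset on which it is largest, and construct the local coordinates there. Take $\cV_0$ so large that $Q\mapsto(Q\psi,Q\psi\psi')$ has the same range on $\cV_0$ as on $\cV$ at $\theta_0$. By maximality this persists near $\theta_0$. After shrinking the chart, we have
\begin{equation}\label{full}
\{\Omega(Q,\theta):Q\in\cE_\theta\}=\cL_\theta\quad\text{for every }\theta\text{ in the chart.}
\end{equation}
Consider the columns of the matrices $A(\theta,\nu)-A(\theta,\nu_0)$ as $\nu$ varies. Either they span $\R^r$ for some $\theta=\theta_1$, or they span a proper subspace for every $\theta$.

\medskip
\noindent\textbf{Part 2: In the first case $\psi$ has finite rank.} Choose $\nu^1,\dots,\nu^L$, with $L\le r$, such that the columns of $A(\theta_1,\nu^l)-A(\theta_1,\nu^0)$ span $\R^r$, where $\nu^0=\nu_0$. For $\theta$ in a small ball around $\theta_1$, let $\theta(t)=\theta_1+t(\theta-\theta_1)$, and let $\nu^l(t)$ be its lift starting from $\nu^l$. Write $a_j^l(t)$ and $u^l(t)$ for the values of $a_j$ and $u$ along that lift. If the ball is small, the vectors $a_j^l(t)-a_j^0(t)$ span $\R^r$ for all $t\in[0,1]$.

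Let $y(t)=(\psi_{\theta(t)},u^0(t),\dots,u^L(t))$. Subtract (\ref{ric}) along lift $0$ from (\ref{ric}) along lift $l$. The derivative of $\psi$ cancels, and the components of
\[
\{(a_j^l-a_j^0)'\psi\}\psi
\]
are seen to lie in $\spn y(t)$, with coefficients continuous in $t$. Each $a_j^0(t)$ is a combination of the differences $a_k^l(t)-a_k^0(t)$ with continuous coefficients, because those differences form a matrix of full row rank. So the components of $\{(a_j^0)'\psi\}\psi$ also lie in $\spn y(t)$. By (\ref{ric}), so do those of $\partial_j\psi$.

Combining this with (\ref{udot}) for each lift, we get a continuous matrix $H_\theta(t)$, not depending on $Q$, such that
\[
\frac{d}{dt}\,Qy(t)=H_\theta(t)\,Qy(t)\qquad\text{for all }Q\in\cV .
\]
Hence $Q\psi_\theta=M(\theta)\,Qy(0)$ for a matrix $M(\theta)$, and so $\psi_\theta=M(\theta)y(0)$ a.s. The vector $y(0)$ does not depend on $\theta$ and has at most $r+(r+1)q$ components.

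\medskip
\noindent\textbf{Part 3: In the second case $\psi$ is of mixture type.} Fix $\theta$. There is $c\ne0$ such that $c'A(\theta,\nu)$ does not depend on $\nu$. By Lemma \ref{lem:ric}.i, $c'\Omega(P,\theta)^{-1}G(P,\theta)$ is constant on an open subset of $\cE_\theta$. By (\ref{full}), Lemma \ref{lem:alg} applies to each column of $G$. It gives a matrix $A(\theta)$ with
\[
G(Q,\theta)=\Omega(Q,\theta)A(\theta)\quad\text{for all }Q\in\cE_\theta .
\]
In particular $A(\theta,\nu)=A(\theta)$. Evaluating (\ref{ric}) at $Q\in\cE_\theta$ now gives $E_j\,Qu=0$. By Lemma \ref{lem:struct}.i, $E_j=0$. Thus
\begin{equation}\label{bern}
\partial_j\psi+(a_j'\psi)\psi=D_j\psi ,
\end{equation}
where $a_j$, and therefore $D_j$, depend on $\theta$ alone.

For $\theta$ near $\theta_0$, take the segment from $\theta_0$ to $\theta$ and the smooth version of $\psi$ from Lemma \ref{lem:ric}.iii. Put $h=\psi_{\theta_0}$ and $\ell(t)=\exp\int_0^ta'\psi\,ds>0$. Then, path by path,
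\[
\frac{d}{dt}(\ell\psi)=D\,(\ell\psi),\qquad \dot\ell=a'(\ell\psi).
\]
Let $\dot N=DN$ with $N(0)=I$. Then $\ell(t)\psi(t)=N(t)h$ and $\ell(1)=1+\int_0^1a'N\,dt\;h$. So Definition \ref{def:types} holds with $M(\theta)=N(1)$ and $\lambda(\theta)=\int_0^1N'a\,dt$. The matrix $M(\theta)$ is invertible, and $M$ and $\lambda$ are smooth because solutions of linear differential equations depend smoothly on parameters. This completes the proof of \textbf{i}.

\medskip
\noindent\textbf{Part 4: A criterion for the mixture type.} Let $\ell_\theta=1+\lambda(\theta)'h$ and $m_\theta=\log(\ell_\theta/\ell_{\theta_1})$, with no nuisance parameter. The function $\chi_\theta=h/\ell_\theta=M(\theta)^{-1}\psi_\theta$ is continuous in $L^2(\mu)$. Put $\Delta=\lambda(\tilde\theta)-\lambda(\theta)$. The inequalities $1-1/x\le\log x\le x-1$ and a direct calculation give
\begin{equation}\label{sand}
\Delta'\chi_{\tilde\theta}\le m_{\tilde\theta}-m_\theta\le\Delta'\chi_\theta,\qquad
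\chi_{\tilde\theta}-\chi_\theta=-\chi_{\tilde\theta}\chi_\theta'\Delta .
\end{equation}
Write $\Lambda=\partial\lambda/\partial\theta'$. By the first relation, Assumption \ref{a:crit} holds with $s_\theta=\Lambda'\chi_\theta$. By the second, $\partial Q\chi_\theta/\partial\theta'=-(Q\chi_\theta\chi_\theta')\Lambda$. For later use, note that this implies (\ref{bern}) with $a_j=(M')^{-1}\partial_j\lambda$ and $D_j=(\partial_jM)M^{-1}$.

At $(P,\theta)\in\cM$ we have $P\chi_\theta=0$, so $\theta$ maximizes $Pm$ by (\ref{sand}). With $\Sigma=P\chi_\theta\chi_\theta'$, we get $G=M\Sigma\Lambda$ and $\Omega=M\Sigma M'$. Therefore
\[
J=Ps_\theta s_\theta'=\Lambda'\Sigma\Lambda=G'\Omega^{-1}G>0 ,
\]
and $V=S^{-1}=\cI^{-1}$.

\medskip
\noindent\textbf{Part 5: A criterion for finite rank.} Choose a vector $f$ such that $(1,f)$ is a basis of the space spanned by $1$ and the components of the $\psi_\theta$. Then $\psi_\theta=M_0(\theta)+M_1(\theta)f$ with smooth coefficients. Use the Gaussian criterion
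\[
m_{\beta,\Sigma}=-\tfrac12\log\det\Sigma-\tfrac12(f-\beta)'\Sigma^{-1}(f-\beta).
\]
For a probability measure $P\in\cP$, its expectation is maximized at $\beta=Pf$ and $\Sigma=\operatorname{Var}_Pf>0$. There the negative Hessian is positive definite and block diagonal, with $\beta$-block $\Sigma^{-1}$.

Put $g(\theta,\beta)=M_0(\theta)+M_1(\theta)\beta$. Define $\vartheta(\beta,\Sigma)$ as the solution in $\theta$ of
\[
(\partial g/\partial\theta')'\,(M_1\Sigma M_1')^{-1}g=0 .
\]
At points of $\cM$ we have $g=0$, $\partial g/\partial\theta'=-G$ and $M_1\Sigma M_1'=\Omega$. So the implicit function theorem defines a smooth $\vartheta$ near the point that corresponds to $(P_1,\theta_1)$. At nearby points of $\cM$,
\[
\vartheta=\theta,\qquad \partial\vartheta/\partial\Sigma=0,\qquad \partial\vartheta/\partial\beta'=\cI^{-1}G'\Omega^{-1}M_1=:N .
\]
Since $N\Sigma N'=\cI^{-1}$, the map $\vartheta$ is a submersion. Complete it to local coordinates $\gamma=(\vartheta,\eta)$ for $(\beta,\Sigma)$. In these coordinates $S^{-1}=N\Sigma N'$ and $[J^{-1}s_\gamma]_\theta=N(f-\beta)$. Hence $V=S^{-1}=\cI^{-1}$. \done

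\subsection{Proof of Theorem \ref{thm:smooth}}

Construct the local coordinates and take $(P_1,\theta_1)=(P_0,\theta_0)$. Every segment in a small enough ball around $\theta_0$ has a lift that starts from $\nu_0$ and stays in the chart. Apply Lemma \ref{lem:ric}.iii, which does not use Assumption \ref{a:irr}. \done

\subsection{Proof of Theorem \ref{thm:rate}}

By condition \textbf{i}, $Q\mapsto Qs_\gamma$ is onto $\R^{d+q}$. Its restriction to $\{Q\psi_\theta=0\}$ therefore has rank at least $q$. So we may center the local coordinates at $(P,\theta)$, with $p=q$, and then $S=C'G$ by Lemma \ref{lem:struct}.

The case $d=1$ is immediate. Otherwise fix $i\ne j$ and define the quadratic form $\sigma(x)=(C_j'x)x_i-(C_i'x)x_j$, whose coefficients depend on $(\theta,\nu)$. By (\ref{curl}), the functional $\kappa=\sigma(\partial)\rho$ lies in $\spn(\psi,u)$.

Let $\mathcal F_k=\spn\{\partial^\alpha\rho:1\le|\alpha|\le k\}$. Apply $\cD_1$ to $\kappa$ a total of $k$ times. By (\ref{transport}) and induction,
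\[
\cD_1^k\kappa\in\spn(u)+\mathcal F_{k+1}.
\]
By the product rule, $\cD_1^k\kappa-\sigma(\partial)\partial_1^k\rho\in\mathcal F_{k+1}$. So for every $k\ge0$, the space $\spn(u)$ contains an element of $\sigma(\partial)\partial_1^k\rho+\mathcal F_{k+1}$. If $\sigma\ne0$ at the center, condition \textbf{ii} makes these elements linearly independent there. That is impossible, since $\spn(u)$ has dimension $q$.

Hence $(C_j'x)x_i=(C_i'x)x_j$ for all $x$ and all $i\ne j$. This forces $C=\omega I_d$ for a scalar $\omega$. \done

\subsection{Proof of Proposition \ref{p:iv}}

Assumption \ref{a:irr} holds by Lemma \ref{lem:irr}.iii. If $\psi$ were of mixture type near $\theta_1$, then (\ref{bern}) would give, with $\varepsilon=Y-g(X,\theta_1)$,
\[
-Z\,\partial_jg+Z(a_j'Z)\,\varepsilon^2-D_jZ\,\varepsilon=0\quad\text{a.s.}
\]
Given $(X,Z)$, this is a quadratic in $\varepsilon$ with three roots. So $Z\partial_jg=0$ and $G=0$, which contradicts $(P_1,\theta_1)\in\cM$. The result now follows from Theorem \ref{thm:main}. \done

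\subsection{Proof of Proposition \ref{p:bin}}

If $F$ is affine, $e^{\rho_\theta}$ is affine in $\theta$, so $-\nabla^2\rho=\psi\psi'$. Then $J=G=\Omega$, and the likelihood is calibrated.

In general $\psi=X\varepsilon_Y(X'\theta)$, where $\varepsilon_1=F'/F>0$ and $\varepsilon_0=-F'/(1-F)<0$. Lemma \ref{lem:irr}.iii applies. By Theorem \ref{thm:main}, it suffices to show that $\psi$ never has finite rank, and that the mixture type forces $F$ to be affine.

\emph{Finite rank.} Suppose $\psi$ has finite rank on an open set. Pick $\theta$ in it with a nonzero slope, and vary the intercept. On some interval, the small translates of $\varepsilon_y$ then span a finite-dimensional space, which contains all derivatives of $\varepsilon_y$. So $\varepsilon_y$ solves a linear differential equation with constant coefficients, and extends to an entire function. Thus $F=e^{H_1}$ and $1-F=e^{H_0}$ on that interval, with $H_0$ and $H_1$ entire. The identity $e^{H_0}+e^{H_1}=1$ extends to the complex plane, so $e^{H_1}$ omits the values $0$ and $1$. By Picard's little theorem it is constant, which contradicts $F'>0$.

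\emph{Mixture type.} By (\ref{bern}) and continuity, for $y=0,1$ and all $x$ in the support,
\[
x\,\{x_j\varepsilon_y'/\varepsilon_y+(a_j'x)\varepsilon_y\}=D_jx ,
\]
where $\varepsilon_y'$ is the derivative of $\varepsilon_y$. Every $x$ in an open subset of the hyperplane $x_1=1$ is thus an eigenvector of $D_j$. So $D_j=\delta_jI$, and the expression in braces equals $\delta_j$. Subtract $x_2$ times the equation for $j=1$ from the equation for $j=2$:
\[
(a_2'x-x_2\,a_1'x)\,\varepsilon_y=\delta_2-\delta_1x_2 .
\]
Since $\varepsilon_0\ne\varepsilon_1$, both sides vanish. So $\delta_1=0$ and $a_1'x$ is a constant $a$. The equation for $j=1$ now says that $1/\varepsilon_y$ has derivative $a$ for both values of $y$. Taking $\theta$ with a nonzero slope, we find that $1/\varepsilon_1-1/\varepsilon_0=1/F'$ is constant on an interval. By analyticity, $F$ is affine.

\emph{Logit.} A linear relation among the $\partial^\alpha\rho_\theta$ has the form
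\[
(b'x)\{y-F(x'\theta)\}+\sum_{k=2}^Kp_k(x)F^{(k-1)}(x'\theta)=0,
\]
where $p_k$ is a homogeneous polynomial of degree $k$. Comparing $y=0$ with $y=1$ gives $b=0$. Since $F'=F(1-F)$, the derivative $F^{(k-1)}$ is a polynomial of exact degree $k$ in $F$. If a slope is nonzero, $e^{x'\theta}$ is transcendental over the rational functions of $\tilde x$, and so is $F(x'\theta)$. Hence $p_K(1,\tilde x)\equiv0$, and $p_K=0$ by homogeneity. Descending in $K$ finishes the proof. \done

\subsection{Proof of Proposition \ref{p:qr}}

\textbf{i.} In the ball of Theorem \ref{thm:smooth}, take a segment along which only the intercept changes. With positive probability, $Z\ne0$ and $Y=X'\theta(t)$ for some $t\in(0,1)$. On this event the path of $\psi$, even when restricted to rational $t$, has a jump. So there is no continuous version.

\textbf{ii.} Let $\varphi$ be smooth and compactly supported, with $0\le\varphi\le1$ and $\varphi(0)=1$. Multiply the density of $P_0$ by
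\[
1-(1-1/k)\,\varphi\big(k^2(y-x'\theta_0)\big).
\]
Since $X$ is bounded, the resulting measure is in $\cV$. Its density is at least a constant times $1/k$, and its matrix $G$ is $G(P_0,\theta_0)/k$. It differs from $P_0$ by $O(k^{-2})$ in total variation. Restore the moment condition by adding a measure of size $O(k^{-2})$ from a fixed slice, and normalize. Call the result $P_k$.

For large $k$, $P_k\in\cP$ and $P_k\le2P_0$. The matrix $G_k=G(P_k,\theta_0)$ is $O(1/k)$. It is positive definite, because $Z=X$ and the density is positive. So $(P_k,\theta_0)\in\cM$. Also $\Omega_k\to\Omega(P_0,\theta_0)>0$. By Lemma \ref{lem:if}, $V_k=G_k^{-1}\Omega_kG_k^{-1}$, and so $e'V_ke\to\infty$ for every unit vector $e$.

The score covariances under $P_k$ converge to $P_0s_{\gamma_0}s_{\gamma_0}'$, so their eigenvalues eventually exceed some $c>0$. With $\tilde e=(e',0')'$,
\[
e'S_k^{-1}e=\tilde e'J_k^{-1}\tilde e\le|J_k^{-1}\tilde e|\le(e'V_ke/c)^{1/2}.
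\]
Hence $e'S_k^{-1}e/e'V_ke\to0$, and (\ref{cov}) tends to zero. \done

\subsection{Proof of Proposition \ref{p:ivqr}}

Take $C$ from Lemma \ref{lem:struct}, at the center of the chart. By (\ref{curl}), the functional $C_j'\partial_1\psi-C_1'\partial_j\psi$ is represented by some $f\in L^1(\mu)$. That is, for all $b\in\cB$,
\[
-\int\{C_j'z-(C_1'z)x_j\}\,b(x'\theta_0,x,z)\,p(x'\theta_0|x,z)\,d\mu(x,z)=\int fb\,d\mu .
\]
Take $b=\varphi(k(y-x'\theta_0))\,b_1(x,z)$, with $\varphi$ as above and $b_1$ smooth and compactly supported. The left side does not depend on $k$. The right side tends to zero as $k\to\infty$, by dominated convergence. Since $b_1$ is arbitrary and the density is positive, $C_j'Z=(C_1'Z)X_j$ a.s.\ for every $j$.

If $X$ is a.s.\ nondegenerate given $Z$, this forces $C_1'Z=0$ a.s., and then $C'Z=0$ a.s. Since $\mu ZZ'>0$, we get $C=0$, which contradicts $\operatorname{rank}C=d$. \done

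\section*{References}
\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Chamberlain, G., and G. Imbens (2003). Nonparametric applications of Bayesian inference. \emph{Journal of Business and Economic Statistics} 21.

Chernozhukov, V., and C. Hansen (2005). An IV model of quantile treatment effects. \emph{Econometrica} 73.

Chernozhukov, V., and H. Hong (2003). An MCMC approach to classical estimation. \emph{Journal of Econometrics} 115, 293--346. Archival version: arXiv:2301.07782.

Chesher, A. (1984). Testing for neglected heterogeneity. \emph{Econometrica} 52.

Chib, S., M. Shin and A. Simoni (2018). Bayesian estimation and comparison of moment condition models. \emph{Journal of the American Statistical Association} 113.

Dearborn, K., and R. Frongillo (2020). On the indirect elicitability of the mode and modal interval. \emph{Annals of the Institute of Statistical Mathematics} 72.

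Dimitriadis, T., T. Fissler and J. Ziegel (2022). The efficiency gap. arXiv:2010.14146.

Fissler, T., and J. Ziegel (2016). Higher order elicitability and Osband's principle. \emph{Annals of Statistics} 44.

Frongillo, R., and I. Kash (2021). Elicitation complexity of statistical properties. \emph{Biometrika} 108.

Gourieroux, C., A. Monfort and A. Trognon (1984). Pseudo maximum likelihood methods: theory. \emph{Econometrica} 52.

Hoff, P., and J. Wakefield (2013). Bayesian sandwich posteriors for pseudo-true parameters. \emph{Journal of Statistical Planning and Inference} 143.

Kleijn, B., and A. van der Vaart (2012). The Bernstein--von Mises theorem under misspecification. \emph{Electronic Journal of Statistics} 6.

Komunjer, I. (2005). Quasi-maximum likelihood estimation for conditional quantiles. \emph{Journal of Econometrics} 128.

Li, K., and K. Rice (2022). A Bayesian `sandwich' for variance estimation. arXiv:2207.00100.

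Lyddon, S., C. Holmes and S. Walker (2019). General Bayesian updating and the loss-likelihood bootstrap. \emph{Biometrika} 106.

M\"uller, U. (2013). Risk of Bayesian inference in misspecified models, and the sandwich covariance matrix. \emph{Econometrica} 81.

Osband, K. (1985). \emph{Providing Incentives for Better Cost Forecasting}. Ph.D. thesis, University of California, Berkeley.

Schennach, S. (2005). Bayesian exponentially tilted empirical likelihood. \emph{Biometrika} 92.

Syring, N., and R. Martin (2019). Calibrating general posterior credible regions. \emph{Biometrika} 106.

Tanaka, M. (2026). Learning rate selection for generalized posteriors via infinitesimal-jackknife variance matching. arXiv:2610.39684.

Yang, Y., H. J. Wang and X. He (2016). Posterior inference in Bayesian quantile regression with asymmetric Laplace likelihood. \emph{International Statistical Review} 84.

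\end{document}
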